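# Minimax Limits for Sampling near a Slice of a Reconstructed Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from a Gibbs law on an unknown compact $d$-dimensional $C^2$ manifold with reach bounded below, given $N$ uniform points on it. The potential contains a quadratic penalty of width $w$ on $k<d$ known linear measurements, whose zero set cuts the manifold transversally in a connected slice. The reach and transversality bounds defining the model are fixed and sufficiently small. For every $0\le w\le1/\log N$ we determine the minimax Wasserstein-2 error, up to constants if $d\ge3$ and up to logarithms if $d=2$. The worst case over $w$ is $N^{-(d+4)/(d(k+4))}$ if $d<2k+4$, is $N^{-2/d}\sqrt{\log N}$ if $d=2k+4$, and is $N^{-2/d}$ if $d>2k+4$. So for $d<2k+4$ no sampler attains the rate at which the manifold can be reconstructed. If a sampler receives only a set within Hausdorff distance $\Delta$ of the manifold, the optimal error is of order $\Delta/(w+\sqrt\Delta)$ for $w\le1/\log(1/\Delta)$. For $w\le\sqrt\Delta$, every such sampler therefore loses a square root.

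## 1 Introduction

Banerjee and Bhattacharyya (2026) sample from $e^{-g}\mathrm{Vol}_M$ when the manifold $M$ is known only through a point cloud. They reconstruct $M$ to Hausdorff accuracy $\Delta\asymp(\log N/N)^{2/d}$, penalize the distance to the reconstruction, and obtain Wasserstein error $O(\sqrt\Delta)$. They show that the square root is sharp for their scheme. Their constants grow rapidly with the derivatives of $g$.

We ask how much any other sampler could gain. For $g=0$ the best exponent is known to be $2/d$ (Divol, 2022), which suggests that sampling is no harder than reconstruction. We show that this fails for stiff potentials. Let $F:\mathbb R^D\to\mathbb R^k$ return the first $k$ coordinates, and consider

$$
\pi_{M,w}(dx)\propto\exp\Big\{-g(x)-\frac{|F(x)|^2}{2w^2}\Big\}\mathrm{Vol}_M(dx).\tag{Target}
$$

This law imposes a second, known constraint through a squared-distance penalty. It is also the posterior after $k$ linear measurements with noise level $w$. Its limit $\pi_{M,0}$ is the Gibbs law conditioned on $F=0$.

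A surface in $\mathbb R^3$ shows the difficulty. Where it meets the plane $F=0$ at angle $\vartheta$, a slab of thickness $w$ cuts out a strip of width about $w/\sin\vartheta$. So $\pi_{M,0}$ has density proportional to $e^{-g}/\sin\vartheta$ along the slice. A fold of width $\ell$ and height $\ell^2$, running along the slice, has bounded curvature and changes $\vartheta$ by order $\ell$. A Hausdorff guarantee cannot exclude it when $\ell\le\sqrt\Delta$.

The cloud carries more information, because about $N\ell^k$ points land on the fold. These points are noiseless. However, the manifold may oscillate with amplitude $h^2$ at the sample spacing $h=N^{-1/d}$, and this acts like noise. One expects the fold to be undetectable when

$$
N\ell^k(\ell^2/h^2)^2\lesssim1,\qquad\text{that is,}\qquad \ell\lesssim N^{-\frac{d+4}{d(k+4)}}.
$$

We prove this prediction by considering folds of all lengths at once, and we construct a sampler that matches it.

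**Technical Developments:**

1. Two fixed manifolds that differ by the fold are distinguished by a single point on it. We therefore add a random multiscale background. We construct a change of the background, depending on the sample locations, that cancels the fold at every observation and has controlled Fisher information (Proposition 2).
2. The volume elements of two manifolds through the cloud differ by order $h$, but the difference is a divergence up to order $h^2$. This reduces transport to finitely many coefficients (Lemma 2). It also lets us estimate those coefficients from residuals of size $h^2$ (Proposition 1).

## 2 Background and Related Literature

For $C^2$ manifolds, Aamari and Levrard (2019) and Divol (2021) obtain the Hausdorff rate $(\log N/N)^{2/d}$. The former also estimate tangent spaces at rate $(\log N/N)^{1/d}$. The closest result to ours is that of Divol (2022), who estimates the uniform law in Wasserstein distance at rate $(\log N/N)^{2/d}$ and shows this optimal up to logarithms. That result does not cover targets concentrating on a slice.

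The angle factor above is the coarea correction; see Diaconis, Holmes and Shahshahani (2013) and, for generative models, Xu et al. (2026). Tang and Yang (2025) find minimax rates for conditional laws on unknown manifolds. Chen and Gao (2025) do so for integrals of a regression function or density over a submanifold. In both settings an unknown density or observation noise drives the rate. Here the data are uniform and noiseless, and only the geometry is unknown.

Several of our tools are borrowed. Correcting an approximation by averaging residuals goes back to Bakhvalov (1959), and Arias-Castro et al. (2016) use a similar correction for volumes. Wavelet bounds for Wasserstein risk appear in Niles-Weed and Berthet (2022). Rough random functions imitate noise in the lower bounds of Shen et al. (2020). Our information inequality adapts the proof of the van Trees inequality (Gill and Levit, 1995).

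## 3 Model and notation

Fix $1\le k<d<D$, put $m=d-k$, and fix a known $g\in C^2(\mathbb R^D)$.

**Assumption 1 (Manifold and observations).** $M\subset\overline B(0,R_0)$ is a compact connected $d$-dimensional $C^2$ submanifold without boundary, of reach at least $\tau_0$. The points $X_1,\dots,X_N$ are independent and uniform on $M$.

**Assumption 2 (Slice).** The set $S_M=M\cap F^{-1}(0)$ is nonempty and connected. At every $x\in M$ with $|F(x)|\le\theta$, the $k$-th singular value of $F|_{T_xM}$ is at least $\theta$.

Let $\mathcal M$ be the class of these manifolds. **Throughout, $\tau_0,\theta>0$ are small enough in terms of $R_0,d,k$** that $\mathcal M$ contains the family in Section 4.2. Only the lower bounds need this.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $k,d,D,R_0,\tau_0,\theta,g$. The volume $V$ of any $M\in\mathcal M$ satisfies $V\asymp1$.

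We identify a sampler with the law $\widehat\pi$ of its output given the cloud. It may depend on $w$ and on the model parameters. The minimax error is

$$
\mathcal R_N(w)=\inf_{\widehat\pi}\sup_{M\in\mathcal M}\mathbb E\,W_2(\widehat\pi,\pi_{M,w}).
$$

**Truncation.** For a small constant $r_0$ and $0<w\le r_0$, let $\gamma_w$ be the probability density on $\mathbb R^k$ proportional to

$$
\min\{1,(2-2|z|/r_0)_+\}^2\,e^{-|z|^2/2w^2}.
$$

It is Lipschitz and radially nonincreasing, and

$$
\gamma_w\le Cw^{-k},\quad|\nabla\gamma_w|\le Cw^{-k-1},\quad\int|z|\gamma_w\le Cw,\quad\int\frac{|\nabla\gamma_w|^2}{\gamma_w}\le Cw^{-2}.\tag{3.1}
$$

It is $w^{-2}$-strongly log-concave, so its Poincaré constant is at most $w^2$ (Brascamp and Lieb, 1976). Put $\mu_M=\gamma_w(F)e^{-g}\mathrm{Vol}_M$, let $Z_M$ be its mass, and set $\bar\pi_M=\mu_M/Z_M$.

**Lemma 1 (Common charts).** There are constants $r,\delta_0>0$ with the following property, for any sufficiently small fixed $r_0$. Each $M_0\in\mathcal M$ has at most $C$ Cartesian coordinate systems $(y,z,t)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^{D-d}$, indexed by $a$, all with $z=F(x)$. Write $s=(y,z)$ and $Q=\{|y|,|z|<4r\}$. Each system has a box $B_a=Q\times\{|t|<20r/\theta\}$ and a smooth $\chi_a\ge0$ supported within distance $r$ of its origin, with $\|\chi_a\|_{C^2}\le C$. For every $M$ in

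$$
\mathcal M_0=\{M\in\mathcal M:d_H(M,M_0)\le\delta_0\}
$$

and $0<w\le r_0$:

1. $M\cap B_a$ is the graph of a map $u_a$ on $Q$ with $\|u_a\|_{C^2}\le C$, and $\sum_a\chi_a=1$ on $M\cap\{|F|\le r_0\}$.
2. If $f\in C^1(\mathbb R^D)$ and $\int f\,d\mu_M=0$, then $f_a(s)=f(s,u_a(s))$ satisfies
$$\sum_a\int_Q(f_a^2+|\nabla f_a|^2)\gamma_w\,ds\le C\int|\nabla f|^2d\mu_M.$$
3. $Z_M\asymp1$ and $W_2(\bar\pi_M,\pi_{M,w})\le Ce^{-c/w^2}$. The limit $\pi_{M,0}$ exists, and $W_2(\pi_{M,w},\pi_{M,0})\le C\sqrt w$.

**Coefficients.** In chart $a$, write $\mathcal J(P)=\det(I+P^\top P)^{1/2}$ and

$$
J_a=\mathcal J(\nabla u_a),\qquad p_a=(\chi_ae^{-g})(s,u_a)\,J_a,\qquad K_a=(\chi_ae^{-g})(s,u_a)\,\nabla\mathcal J(\nabla u_a)^\top.
$$

The function $p_a$ and the $d\times(D-d)$ matrix $K_a$ are bounded in $C^1$ and supported in $\{|s|\le r\}$.

Let $(\psi_\lambda)$ be an orthonormal basis of $L^2(\mathbb R^m)$ of compactly supported $C^2$ Daubechies wavelets. Their scales are $L_\lambda\in\{1,\frac12,\frac14,\dots\}$, with the scaling functions included at scale 1. Then $\|f\|_{H^1}^2\asymp\sum_\lambda L_\lambda^{-2}\langle f,\psi_\lambda\rangle^2$ (Meyer, 1992). For a resolution $h>0$, define

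$$
c_{a\lambda}(M)=\int\psi_\lambda(y)\,p_a(s)\,\gamma_w(z)\,ds,\qquad\|c\|_*^2=\sum_a\sum_{L_\lambda\ge h}L_\lambda^2c_{a\lambda}^2.
$$

We take $h=N^{-1/d}$, except in the proof of Theorem 2.

## 4 Algorithm and Main Results

For dyadic $L\in[h,1]$, put

$$
\ell_L=h\,(h/L)^{m/(k+4)},\qquad w_L=\max\{w,\ell_L\},\qquad\alpha_L^2=\frac{h^{d+4}}{L^mw_L^{k+2}}.
$$

Then $\alpha_L=\ell_L(\ell_L/w_L)^{(k+2)/2}\le\ell_L\le h$. The number $\alpha_L$ is the uncertainty in the angle, averaged over a piece of the slice of diameter $L$. The rate is

$$
\Psi_N(w)^2=h^4+\sum_LL^2\alpha_L^2.
$$

**Algorithm 1 (for $w>0$).** Let $n=\lfloor N/2\rfloor$, and call $X_1,\dots,X_n$ the pilot points.

1. From a fixed finite Hausdorff $\delta_0/4$-net of $\mathcal M$, take the $M_0$ closest to the cloud, and use its charts.
2. Call $M'\in\mathcal M_0$ *compatible* if $|u_a'(s_i)-t_i|<h^2$ for every $a$ and every pilot point $X_i=(s_i,t_i)\in B_a$. Choose a compatible $\widetilde M$, and mark its quantities with tildes. If there is none, output $0$.
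3. Let $\widetilde V$ be $\int_{|s|\le r}\widetilde J_1$ divided by the fraction of pilot points in $B_1\cap\{|s|\le r\}$. Clip it to the range of volumes in $\mathcal M$.
4. For $L=L_\lambda\ge h$, put $\Phi_\lambda(s)=\psi_\lambda(y)\gamma_{w_L}(z)$ and
$$
\widehat c_{a\lambda}=\int\Phi_\lambda\widetilde p_a-\frac{\widetilde V}n\sum_{i=n+1}^{2n}\mathbf 1_{\{X_i\in B_a\}}\frac{\nabla\Phi_\lambda(s_i)\cdot\widetilde K_a(s_i)\,(t_i-\widetilde u_a(s_i))}{\widetilde J_a(s_i)}.
$$
5. Choose a compatible $\widehat M$ minimizing $\|c(\widehat M)-\widehat c\|_*$ up to $h^2$. Output a draw from $\bar\pi_{\widehat M}$.

For measurability, make the choices from a fixed countable subset of $\mathcal M_0$ whose chart maps are $C^1$-dense. We make no claim about running time.

**Theorem 1 (Minimax error).** Under Assumptions 1 and 2, with $\tau_0,\theta$ sufficiently small, there are $c,C,N_0$ such that for all $N\ge N_0$ and $0\le w\le1/\log N$,

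$$
c\,\Gamma^{-6}\,\Psi_N(w)\le\mathcal R_N(w)\le C\,\Psi_N(w).
$$

Here $\Gamma=1$ if $d\ge3$, and $\Gamma=\log N$ if $d=2$.

The proof has three steps.

1. **Reduction to coefficients.** Lemma 2 bounds the distance between two targets by $\|\cdot\|_*$.
2. **Estimation.** Proposition 1 bounds the error of $\widehat c$.
3. **Hidden folds.** Lemma 3 and Proposition 2 give the lower bound.

**Corollary 1 (Conditioning, and the worst width).** In the setting of Theorem 1, let $d\ge3$. Then

$$
\mathcal R_N(0)\asymp\sup_{0\le w\le1/\log N}\mathcal R_N(w)\asymp
\begin{cases}
N^{-\frac{d+4}{d(k+4)}},&d<2k+4,\\
N^{-2/d}\sqrt{\log N},&d=2k+4,\\
N^{-2/d},&d>2k+4.
\end{cases}
$$

The same rate holds for each $w\le N^{-(d+4)/(d(k+4))}$. For $d=2$, these errors lie between $cN^{-3/5}(\log N)^{-6}$ and $CN^{-3/5}$.

When the slice is a curve, the exponent is $\frac1d\big(1+\frac1{d+3}\big)$. So uniformly over these potentials, the exponent $1/d$ can be improved only by a factor that tends to one as $d$ grows.

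### 4.1 Approximation of the target

**Lemma 2 (Stability).** Let $M,M'\in\mathcal M_0$. Suppose that on $\{|s|\le r\}$ there are functions $\rho_a$ with values in $[h,1]$ such that

$$
|u_a-u_a'|\le C\rho_a^2,\qquad|\nabla(u_a-u_a')|\le C\rho_a.\tag{4.1}
$$

Then

$$
|p_a-p_a'|\le C\rho_a,\qquad p_a-p_a'=\operatorname{div}\big(K_a'(u_a-u_a')\big)+O(\rho_a^2).\tag{4.2}
$$

Moreover, $W_2(\bar\pi_M,\bar\pi_{M'})\le C\big(\|c(M)-c(M')\|_*+\mathcal N\big)$, where

$$
\mathcal N^2=\sum_a\int_{|s|\le r}\rho_a^4\Big(\gamma_w+w^2\frac{|\nabla\gamma_w|^2}{\gamma_w}\Big)ds.
$$

**Proposition 1 (Accuracy of the coefficients).** Let $N\ge N_0$ and $0<w\le1/\log N$. Run steps 2–4 with a fixed $M_0$, and suppose $M\in\mathcal M_0$. There are functions $\rho_a$, determined by the pilot points, with $\sup_s\mathbb E\rho_a(s)^4\le Ch^4$, such that (4.1) holds for every compatible $M'$. Moreover,

$$
\mathbb E\|\widehat c-c(M)\|_*^2\le C\Psi_N(w)^2.
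$$

### 4.2 A family of hidden folds

Use coordinates $(z,y,t)\in\mathbb R^k\times\mathbb R^m\times\mathbb R$ on $\mathbb R^{d+1}\subset\mathbb R^D$. Let $M_\flat\subset B(0,R_0/2)$ be the boundary of a smooth convex body in $\mathbb R^{d+1}$ that coincides with the hyperplane $t=z_1$ inside a ball $B(0,4\bar r)$. The subspace $z=0$ meets the interior of the body. The slice is therefore transversal and is a topological $m$-sphere. We take $r_0\le\bar r/2$.

Rotate coordinates by setting

$$
\sigma_1=(t+z_1)/\sqrt2,\qquad\sigma_j=z_j\ \ (j\ge2),\qquad\tau=(t-z_1)/\sqrt2.
$$

In the lower bounds, $s=(y,\sigma)$ and $\partial_1=\partial/\partial\sigma_1$. For $u$ supported in $\{|s|\le\bar r\}$, let $M_u$ be $M_\flat$ with its flat disc replaced by the graph $\tau=u(s)$.

If $\|u\|_{C^2}\le c_0$ for a small constant $c_0$, then $M_u$ is the image of $M_\flat$ under a diffeomorphism $C^2$-close to the identity. Such maps preserve a positive lower bound on the reach (Federer, 1959, Theorem 4.19). They also preserve transversality and the topology of the slice. Hence all these $M_u$ lie in $\mathcal M$ once $\tau_0$ and $\theta$ are small.

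Call such a $u$ *admissible* if also $|u|\le h^2$ and $|\nabla u|\le h$, and write $\bar\pi_u=\bar\pi_{M_u}$. Let $\gamma$ be the density of $(\sqrt2z_1,z_2,\dots,z_k)$ when $z\sim\gamma_w$. Let $\mathcal I$ index the mean-zero wavelets supported in $\{|y|\le\bar r/2\}$, and put

$$
T_\lambda(u)=\int\psi_\lambda(y)\,\partial_1u(y,\sigma)\,\gamma(\sigma)\,ds.
$$

**Lemma 3 (The target determines the angle).** For small $h$ and admissible $u,u'$,

$$
\Big(\sum_{\lambda\in\mathcal I}L_\lambda^2\,T_\lambda(u-u')^2\Big)^{1/2}\le C\big(W_2(\bar\pi_u,\bar\pi_{u'})+h^2\big).
$$

**Proposition 2 (The cloud does not determine the angle).** Let $N\ge N_0$ and $0<w\le1/\log N$. There are a prior on a compact finite-dimensional family of admissible functions, a finite set $\mathcal I'\subset\mathcal I$, and a number $\Sigma\ge0$ with $\Psi_N(w)\le C(\Sigma+h^2)$, such that all statistics $\widehat T_\lambda$ of the cloud satisfy

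$$
\mathbb E\Big(\sum_{\lambda\in\mathcal I'}L_\lambda^2\big(\widehat T_\lambda-T_\lambda(u)\big)^2\Big)^{1/2}\ge c\,\Gamma^{-6}\Sigma.
$$

## 5 Sharpness of the Square Root for Hausdorff-Based Samplers

Suppose that a sampler receives a compact set $A$ and knows only that $d_H(A,M)\le\Delta$. Its best possible guarantee is

$$
\mathcal H_\Delta(w)=\inf_{A\mapsto\widehat\pi_A}\ \sup_{M\in\mathcal M,\ d_H(A,M)\le\Delta}W_2(\widehat\pi_A,\pi_{M,w}).
$$

**Theorem 2.** For the class $\mathcal M$, with $1\le k<d$ and $\tau_0,\theta$ sufficiently small, there is $\Delta_0>0$ such that

$$
\mathcal H_\Delta(w)\asymp\frac{\Delta}{w+\sqrt\Delta}\qquad\text{for }0<\Delta\le\Delta_0,\quad0\le w\le\frac1{\log(1/\Delta)}.
$$

The lower bound of Banerjee and Bhattacharyya concerns one family of samplers and a fixed potential. Theorem 2 concerns all samplers and stiff potentials. It does not say that a fixed potential forces a square root.

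At $w=0$, a Hausdorff guarantee of order $N^{-2/d}$ yields only $N^{-1/d}$. By Corollary 1, using the cloud directly is polynomially better for every $k<d$.

## 6 Example: A slice of a torus

Take the torus about the $x_3$-axis with radii 3 and 1, and the potential $g(x)=x_3$, as in Banerjee and Bhattacharyya (2026). Add the penalty $(x_1-3)^2/2w^2$. The critical values of $x_1$ on the torus are $\pm2$ and $\pm4$, so the plane $x_1=3$ cuts it transversally in one closed curve. After a translation, our assumptions hold with $d=2$ and $k=m=1$.

The terms $L^2\alpha_L^2$ increase geometrically in $L$, so

$$
\Psi_N(w)\asymp
\begin{cases}
N^{-1},&N^{-1/3}\le w\le1/\log N,\\
(Nw)^{-3/2},&N^{-3/5}\le w\le N^{-1/3},\\
N^{-3/5},&0\le w\le N^{-3/5}.
\end{cases}
$$

These errors are attained on the torus. Uniformly over $\mathcal M$, no sampler improves them by more than a power of $\log N$.

## 7 Conclusion

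For $d<2k+4$, sampling near a slice can be polynomially harder than reconstructing the manifold. The obstruction is the angle at which the manifold crosses the known constraint.

We have not determined the logarithmic factor for $d=2$. We also do not treat $w>1/\log N$, where other local minima of $|F|$ on $M$ may carry non-negligible mass. An efficient implementation of Algorithm 1 remains to be found.

## A Appendix

By Lemma 1(3), both minimax errors are continuous at $w=0$, as are the claimed rates. So we assume $w>0$ after proving that lemma. We also replace $\pi_{M,w}$ by $\bar\pi_M$. This costs $Ce^{-c/w^2}$, which is $o(h^2)$ in Theorem 1 and $o(\Delta)$ in Theorem 2.

We will use the bound

$$
w_L^2\alpha_L^2=h^{d+4}L^{-m}w_L^{-k}\le h^4(h/L)^d\qquad\text{when }w_L\ge L.\tag{A.1}
$$

In any dimension, $\zeta$ denotes a smooth function with values in $[0,1]$, equal to 1 on $\{|\cdot|_\infty\le\frac12\}$ and supported in $\{|\cdot|_\infty\le1\}$. For $b\ge w$,

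$$
\int\partial_1\big(\sigma_1\zeta(\sigma/b)\big)\,\gamma\,d\sigma\asymp1.\tag{A.2}
$$

The upper bound holds because the derivative is bounded. For the lower bound, integrate by parts and use $-\sigma_1\partial_1\gamma\ge\sigma_1^2\gamma/(2w^2)$. Then keep only the region $|\sigma|_\infty\le w/2$.

### A.1 Proof of Lemma 1

A manifold of reach at least $\tau_0$ satisfies $\operatorname{dist}(x'-x,T_xM)\le|x'-x|^2/2\tau_0$ for $x,x'\in M$ (Federer, 1959, Theorem 4.18). We use two standard consequences (see also Aamari and Levrard, 2019).

- In a ball of radius $c\tau_0$ about any of its points, the manifold is a graph over the tangent space with bounded $C^2$ norm.
- If two such manifolds are within Hausdorff distance $\delta_0$, their tangent spaces at points within $\delta_0$ of each other make an angle $O(\sqrt{\delta_0})$. This follows by comparing chords of length $\sqrt{\delta_0}$.

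*Part 1.* Let $(x_a)$ be a maximal $r/10$-separated subset of $S_{M_0}$. Center system $a$ at $x_a$, with $y$-space $T_{x_a}S_{M_0}$. By Assumption 2, $T_{x_a}M_0$ is a graph over the $s$-space with slope at most $1/\theta$. The two facts above and the implicit function theorem give the maps $u_a$, if we choose first $r$ and then $\delta_0$ small.

A point $x\in M_0$ with $|F(x)|\le\theta$ lies within $|F(x)|/\theta$ of $S_{M_0}$. To see this, lift the segment from $F(x)$ to $0$ using the least-norm right inverse of $F|_{TM_0}$. So for small $r_0$ and $\delta_0$, the balls $B(x_a,r/2)$ cover $M\cap\{|F|\le r_0\}$. Take a partition of unity on their union subordinate to the balls $B(x_a,r)$.

*Part 2.* In each chart, $\mu_M$ is comparable to $dy\otimes\gamma_w$. This product measure has a bounded Poincaré constant. If $|x_a-x_b|\le r/2$, both boxes contain $B(x_a,r/2)$, which has $\mu_M$-mass at least $c$. The means of $f$ on the two charts then differ by at most $C\|\nabla f\|_{L^2(\mu_M)}$.

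These pairs form a connected graph of bounded size, because $S_{M_0}$ is connected. Since $\int f\,d\mu_M=0$, every chart mean is $O(\|\nabla f\|_{L^2(\mu_M)})$. The claim follows.

*Part 3.* The charts give $Z_M\asymp1$. The truncation changes the law by at most $Ce^{-c/w^2}$ in total variation, and the supports are bounded. For Lipschitz $f$, the integral $\int f\,d\mu_M=\sum_a\int f_ap_a\gamma_w$ is within $Cw(\|f\|_\infty+\operatorname{Lip}f)$ of $\sum_a\int(f_ap_a)(y,0)\,dy$. Hence the limit exists and $W_1(\pi_{M,w},\pi_{M,0})\le Cw$. Finally, $W_2^2\le2R_0W_1$. ∎

### A.2 Proof of Lemma 2

Expand $p_a$ to first order in $\nabla u_a$ about $\nabla u_a'$. By (4.1), the quadratic remainder and the effect of changing $u_a$ itself are $O(\rho_a^2)$. The linear term is $\operatorname{div}(K_a'(u_a-u_a'))+O(\rho_a^2)$, because $K_a'$ is bounded in $C^1$. This proves (4.2).

Move each piece $\chi_a\mu_{M'}$ from the graph of $u_a'$ to the graph of $u_a$, keeping $s$ fixed. Let $\nu$ be the sum of the moved pieces. Then $W_2(\bar\pi_{M'},\nu/Z_{M'})\le C\mathcal N$.

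Theorem 1 of Peyre (2018), applied in $\mathbb R^D$, states that

$$
W_2(\mu,\mu')\le2\sup\Big\{\Big|\int f\,d(\mu'-\mu)\Big|:f\in C^1,\ \int|\nabla f|^2d\mu\le1\Big\}.
$$

Take $\mu=\bar\pi_M$ and $\mu'=\nu/Z_{M'}$, and center $f$ so that $\int f\,d\mu_M=0$. The integral then equals $Z_{M'}^{-1}\sum_a\int f_a(p_a'-p_a)\gamma_w$.

Fix $a$. Multiply $f_a$ by a cutoff in $y$ that equals 1 on $\{|y|\le r\}$ and is supported in $\{|y|\le2r\}$. This leaves the integral unchanged. Put $\bar f(y)=\int f_a\gamma_w\,dz$, so that $\|\bar f\|_{H^1}\le C$ by Lemma 1(2). Let $\Pi$ be the projection onto wavelets of scale at least $h$, and split

$$
f_a=\Pi\bar f+(\bar f-\Pi\bar f)+\phi,\qquad\phi=f_a-\bar f.
$$

By Cauchy–Schwarz, the first term contributes at most $C\|c(M)-c(M')\|_*$.

The second term has $L^2$ norm at most $Ch$. Since $h|p_a-p_a'|\le C\rho_a^2$, it contributes at most $C\mathcal N$.

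The third satisfies $\int|\nabla\phi|^2\gamma_w\le C$, and the Poincaré inequality for $\gamma_w$ gives $\int\phi^2\gamma_w\le Cw^2$. By (4.2) and integration by parts, it contributes at most

$$
C\int_{|s|\le r}\rho_a^2\big(|\nabla\phi|\gamma_w+|\phi||\nabla\gamma_w|+|\phi|\gamma_w\big)\le C\mathcal N.\qquad∎
$$

### A.3 Proof of Proposition 1

Let $\mathbf e_0=0$ and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $|s|\le r$, let $\rho_a(s)$ be the least $\rho\in\{h,2h,4h,\dots\}\cap[0,r]$ such that each ball $B(s+\rho\mathbf e_j,\rho/(8d))$ contains the $s$-coordinate of a pilot point in $B_a$. If there is no such $\rho$, put $\rho_a(s)=1$.

The sampling density $J_a/V$ is bounded below, so $\mathbb P(\rho_a(s)>x)\le Ce^{-c(x/h)^d}$. This gives the fourth moment bound.

If $M'$ is compatible, the first-order Taylor polynomial of $u_a-u_a'$ at $s$ is $O(\rho_a^2)$ at these $d+1$ points. They form a uniformly nondegenerate simplex of size $\rho_a$, which gives (4.1). When $\rho_a=1$, (4.1) is trivial.

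It follows that $\|\widetilde V-V\|_{L^4(\mathbb P)}\le C(h+N^{-1/2})\le Ch$, since $d\ge2$.

**Bias.** Drop the index $a$, and put $\omega=\widetilde VJ/(V\widetilde J)$. Given the pilot points, integration by parts shows that the mean of $\widehat c_\lambda$ is

$$
\int\Phi_\lambda\Big[\widetilde p+\operatorname{div}\big(\omega\widetilde K(u-\widetilde u)\big)\Big].
$$

Here $\|\omega\|_{C^1}\le C$ and $|\omega-1|\le C(\rho+|\widetilde V-V|)$. By (4.1) and (4.2), the bracket equals $p+O(\rho^2+\rho|\widetilde V-V|)$. Since $\|\Phi_\lambda\|_1\le CL^{m/2}$, the conditional mean is within $Ch^2L^{m/2}$ of $\int\Phi_\lambda p$ in $L^2(\mathbb P)$.

If $w_L=w$, then $\int\Phi_\lambda p=c_\lambda(M)$. Otherwise $w<w_L=\ell_L=\alpha_L$, and the two differ by at most $C\alpha_LL^{m/2}$, because $p$ is Lipschitz.

**Variance.** By (3.1), the expected conditional variance is at most

$$
\frac CN\int_{|s|\le r}|\nabla\Phi_\lambda|^2\,\mathbb E\rho^4\le Ch^{d+4}w_L^{-k}(w_L^{-2}+L^{-2})=CL^m\alpha_L^2\Big(1+\frac{w_L^2}{L^2}\Big).
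$$

Only $O(L^{-m})$ wavelets of scale $L$ meet $\{|y|\le r\}$, and both coefficients vanish for the others. Therefore

$$
\mathbb E\|\widehat c-c(M)\|_*^2\le C\sum_L\big(L^2h^4+L^2\alpha_L^2+w_L^2\alpha_L^2\big)\le C\Psi_N(w)^2.
$$

The last step uses (A.1) for the scales with $w_L\ge L$. ∎

### A.4 Proof of Lemma 3

On the graph of $u$ we have $\sqrt2z_1=\sigma_1-u$. Put $\sigma'=\sigma-u(s)\mathbf e_1$ and $J_u=(1+|\nabla u|^2)^{1/2}$. Then

$$
e^g\,d\mu_{M_u}=\sqrt2\,\gamma(\sigma')\frac{J_u}{1-\partial_1u}\,dy\,d\sigma'=\sqrt2\,\gamma(\sigma')\big[1+\partial_1u(y,\sigma')+O(h^2)\big]dy\,d\sigma'.\tag{A.3}
$$

We used $|\nabla u|\le h$, $|\sigma-\sigma'|\le h^2$ and $\|u\|_{C^2}\le c_0$. In particular, $Z_{M_u}=Z_{M_\flat}+O(h)$.

Let $f=\sum_{\lambda\in\mathcal I}b_\lambda\psi_\lambda$ be a finite sum with $\sum L_\lambda^{-2}b_\lambda^2=1$. Then $\int f=0$, $\|f\|_{H^1}\le C$, and $\sum b_\lambda T_\lambda(u)=O(h)$. Let $\chi$ be a smooth cutoff equal to 1 on $B(0,2\bar r)$ and supported in $B(0,3\bar r)$. For $\varphi(x)=f(y)\chi(x)e^{g(x)}$, (A.3) gives

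$$
\int\varphi\,d\bar\pi_u=\frac{\sqrt2}{Z_{M_\flat}}\sum_\lambda b_\lambda T_\lambda(u)+O(h^2).\tag{A.4}
$$

Let $G$ be the Hardy–Littlewood maximal function of $|\nabla f|$. Then $\|G\|_2\le C$, and $|f(y)-f(y')|\le C|y-y'|(G(y)+G(y'))$ (see Hajłasz, 1996). Consequently

$$
|\varphi(x)-\varphi(x')|\le C|x-x'|\big(G_*(x)+G_*(x')\big),\qquad G_*(x)=(G+|f|)(y)\,\mathbf 1_{B(0,3\bar r)}(x).
$$

By (A.3), $G_*$ is bounded in $L^2(\bar\pi_u)$ and in $L^2(\bar\pi_{u'})$. Integrating against an optimal coupling gives $|\int\varphi\,d(\bar\pi_u-\bar\pi_{u'})|\le CW_2(\bar\pi_u,\bar\pi_{u'})$. Combine this with (A.4) and take the supremum over $(b_\lambda)$. ∎

### A.5 Proof of Proposition 2

**Step 1: the scales.** Put $h_0=\epsilon h$, where the constant $\epsilon\in(0,1)$ is chosen in Step 4. Fix a dyadic $L_0$ such that $\mathcal I$ has $\asymp L^{-m}$ indices at each scale $L\le L_0$. Retain the dyadic $L\in[h,1]$ with

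$$
w\le L\le L_0,\qquad\ell_L\le h_0,\qquad\alpha_L\ge h^2.
$$

Let $\mathcal I'$ consist of the indices in $\mathcal I$ at retained scales. Let $\Sigma^2$ be the sum of $L^2\alpha_L^2$ over these scales.

The scales with $L<w$ contribute $O(h^4)$ to $\Psi_N^2$, by (A.1). So do those with $\alpha_L<h^2$. So do those with $\ell_L>h_0$, since they satisfy $L\le C_\epsilon h$. As $\alpha_L$ is nonincreasing in $L$, the scales above $L_0$ contribute at most a constant times the term at $L_0$. Thus $\Psi_N\le C_\epsilon(\Sigma+h^2)$. We may assume $\Sigma>0$.

**Step 2: the prior.** For $\lambda\in\mathcal I'$ of scale $L$, define the fold

$$
v_\lambda(s)=\alpha_LL^{m/2}\psi_\lambda(y)\,\sigma_1\zeta(\sigma/w_L).
$$

Put $t_j=2^{-j}h_0$ for the $j\ge0$ with $t_j\ge N^{-3}$. Let $P_0=1$, and let $P_1,\dots,P_d$ be the coordinate functions on $\mathbb R^d$. For $p\in t_j\mathbb Z^d$ with $|p|\le3\bar r/4$ and $0\le\iota\le d$, define the background function

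$$
\phi_{jp\iota}(s)=\frac{t_j^2}{(1+j)^2}\,(\zeta P_\iota)\Big(\frac{s-p}{t_j}\Big).
$$

Set

$$
u=\delta\Big(\sum_\lambda\xi_\lambda v_\lambda+\sum_{j,p,\iota}\xi_{jp\iota}\phi_{jp\iota}\Big),
$$

where the coefficients are independent with density $\varpi(x)\propto(1-x^2)_+^4$.

We check that $u$ is admissible for a small constant $\delta$. At each scale the supports have bounded overlap. The background and its first two derivatives are therefore $O(h^2)$, $O(h)$ and $O(1)$.

For the folds, $w_L\le L$, so

$$
|v_\lambda|\le C\alpha_Lw_L\le C\ell_L^2,\qquad|\nabla v_\lambda|\le C\alpha_L\le C\ell_L.
$$

Second derivatives involving $y$ are $O(h/L)$. Over the scales, these three bounds sum geometrically to $O(h^2)$, $O(h)$ and $O(1)$.

Second derivatives in $\sigma$ alone are $O((\ell_L/w_L)^{(k+4)/2})$, and they vanish outside the shell $w_L/2\le|\sigma|_\infty\le w_L$. Over the scales with $\ell_L\le w$, these bounds sum geometrically. Over the other scales, the shells have bounded overlap. This proves admissibility.

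Each observation is determined by its base point $s_i\in M_\flat$ and its height $u(s_i)$. Given $u$, the base points are independent with density $J_u/V_u\asymp1$. Here $V_u$ is the volume of $M_u$, and $u=0$ off the flat disc.

**Step 3: a direction that leaves the data unchanged.** Fix $\lambda\in\mathcal I'$ of scale $L$. Put $\beta=\alpha_Lw_L$ and $n_L=NL^mw_L^k$. Then $|v_\lambda|\le C\beta$ and $N\operatorname{Leb}(\operatorname{supp}v_\lambda)\le Cn_L$. Since $w_L\ge\alpha_L\ge h^2$,

$$
n_L\beta^2=h^4,\qquad n_L\alpha_L^2=h^4/w_L^2\le1.\tag{A.5}
$$

Let $I=\{i:s_i\in\operatorname{supp}v_\lambda\}$. For $i\in I$, let $\rho_i\le\rho_i'$ be the distances from $s_i$ to the nearest and second nearest other base points, both truncated at $h_0$. A union bound gives

$$
\mathbb P(\rho_i\le xh_0,\ \rho_i'\le x'h_0\mid u,s_i)\le C(xx')^d,\qquad0<x,x'\le1.\tag{A.6}
$$

The event $E=\{\rho_i\ge N^{-2}\text{ for all }i\in I\}$ has probability $1-O(N^{-2})$.

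On $E$, for each $i\in I$, let $t_{j_i}$ be the largest grid scale not exceeding $\rho_i'/(4\sqrt d)$. Let $p_i$ be a point of that grid nearest to $s_i$. If $\rho_i<h_0$, let $l_i$ be the affine function of slope $1/\rho_i$ that equals 1 at $s_i$ and 0 at its nearest neighbor. Otherwise let $l_i=1$. Define

$$
f_i(s)=\zeta\big((s-p_i)/t_{j_i}\big)\,l_i(s).
$$

The support of $f_i$ lies in the open ball $B(s_i,\rho_i'/2)$. Hence $f_i(s_i)=1$, and $f_i$ vanishes at every other base point.

No point lies in three of these supports. Otherwise, the index with the largest $\rho_i'$ among the three would have two neighbors closer than $\rho_i'$.

Since $t_{j_i}\asymp\rho_i'\ge\rho_i$,

$$
|\nabla f_i|\le C/\rho_i,\qquad|f_i|\le Ch_0/\rho_i.\tag{A.7}
$$

Also, $f_i$ is a linear combination of $\phi_{j_ip_i0},\dots,\phi_{j_ip_id}$, with coefficients bounded by

$$
C(1+j_i)^2\,2^{j_i}/(h_0\rho_i).\tag{A.8}
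$$

Define

$$
\dot u=\delta\,\mathbf 1_E\Big(v_\lambda-\sum_{i\in I}v_\lambda(s_i)f_i\Big).
$$

This is the change in $u$ when $\xi$ moves by a vector $\eta$ that depends only on the base points. Since $\dot u$ vanishes at every base point, moving $\xi$ along $\eta$ with the base points fixed does not change the cloud.

**Step 4: this direction changes the angle.** The constants in this step do not depend on $\epsilon$. By (A.2),

$$
\Theta_\lambda:=\delta\,T_\lambda(v_\lambda)\asymp\delta\,\alpha_LL^{m/2}.
$$

The gradient bound in (A.7) gives $|T_\lambda(f_i)|\le CL^{-m/2}h_0^m/\rho_i$. Integrating by parts and using (3.1) gives $|T_\lambda(f_i)|\le CL^{-m/2}h_0^{d+1}w^{-k-1}/\rho_i$. Since $w_L\le\max\{w,h_0\}$, these combine to

$$
|T_\lambda(f_i)|\le CL^{-m/2}h_0^{d+1}w_L^{-k-1}/\rho_i.
$$

By (A.6) and $d\ge2$, we have $\mathbb E[1/\rho_i\mid u,s_i]\le C/h_0$. Therefore

$$
\mathbb E\,\mathbf 1_E\sum_{i\in I}|v_\lambda(s_i)T_\lambda(f_i)|\le Cn_L\beta L^{-m/2}h_0^dw_L^{-k-1}=C\epsilon^d\alpha_LL^{m/2}.
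$$

Fix $\epsilon$ small enough that, for large $N$,

$$
\mathbb E|T_\lambda(\dot u)-\Theta_\lambda|\le\Theta_\lambda/4.\tag{A.9}
$$

**Step 5: the information in this direction.** The joint density of the coefficients and the base points is

$$
\mathsf P=\prod_\nu\varpi(\xi_\nu)\prod_{i=1}^N\frac{J_u(s_i)}{V_u},
$$

where $\nu$ runs over all coefficient indices. Let $\mathcal S=\partial_\eta\log\mathsf P$. For fixed base points, $\mathsf P$ is $C^2$ and compactly supported in $\xi$. Hence $\mathbb E\mathcal S^2=-\mathbb E\,\partial_\eta^2\log\mathsf P$.

The function $x\mapsto\log(1+|x|^2)$ is convex on the unit ball, so $\partial_\eta^2\log J_u\ge0$. Also $\partial_\eta^2\log V_u\le\partial_\eta^2V_u/V_u\le C\int|\nabla\dot u|^2$. Thus

$$
\mathbb E\mathcal S^2\le\sum_\nu\mathbb E\big[\eta_\nu^2\,(-\log\varpi)''(\xi_\nu)\big]+CN\,\mathbb E\int|\nabla\dot u|^2.\tag{A.10}
$$

The variable $(-\log\varpi)''(\xi_\nu)$ is nonnegative and has finite mean. So the first sum is at most $C\sum_\nu\sup_\xi\mathbb E[\eta_\nu^2\mid\xi]$.

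The event $j_i=j$ forces $\rho_i'\le C2^{-j}h_0$. Splitting $\rho_i$ into dyadic ranges in (A.6) gives

$$
\mathbb E\big[\mathbf 1_{E\cap\{j_i=j\}}\rho_i^{-2}\mid\xi,s_i\big]\le Ch_0^{-2}2^{-jd}\sum_{0\le b\le C\log N}2^{(2-d)b}\le Ch_0^{-2}2^{-jd}\,\Gamma.\tag{A.11}
$$

Each pair $(j,p)$ is used by at most two indices $i$, and these satisfy $|s_i-p|_\infty\le t_j/2$. By (A.8) and (A.11), uniformly in $\xi$,

$$
\mathbb E[\eta_{jp\iota}^2\mid\xi]\le C\beta^2N\operatorname{Leb}\big(\operatorname{supp}v_\lambda\cap\{|s-p|_\infty\le t_j/2\}\big)\,h_0^{-4}(1+j)^42^{(2-d)j}\,\Gamma.
$$

The only other nonzero coordinate is $\eta_\lambda=\mathbf 1_E$. Summing and using (A.5), the first term of (A.10) is at most

$$
C+C\,\Gamma\sum_{0\le j\le C\log N}(1+j)^42^{(2-d)j}\le C\,\Gamma^6.
$$

For the second term, use the overlap bound, (A.7), (A.11) and (A.5):

$$
N\,\mathbb E\int|\nabla\dot u|^2\le Cn_L\alpha_L^2+Cn_L\beta^2\,(Nh_0^d)\,h_0^{-2}\,\Gamma\le C\,\Gamma.
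$$

We conclude that $\mathbb E\mathcal S^2\le C\Gamma^6$.

**Step 6: integration by parts.** Put

$$
Y_\lambda=\tanh\big((\widehat T_\lambda-T_\lambda(u))/\Theta_\lambda\big).
$$

For fixed base points, $\widehat T_\lambda$ is constant on lines parallel to $\eta$. Integrating by parts along these lines and using (A.9),

$$
\mathbb E[Y_\lambda\mathcal S]=\mathbb E\big[(1-Y_\lambda^2)\,T_\lambda(\dot u)/\Theta_\lambda\big]\ge\tfrac34-\mathbb EY_\lambda^2.
$$

Cauchy–Schwarz and Step 5 now give $\mathbb EY_\lambda^2\ge c\Gamma^{-6}$, for every $\lambda\in\mathcal I'$.

Let $U=\sum_{\lambda\in\mathcal I'}L_\lambda^2\Theta_\lambda^2Y_\lambda^2$. Then $U\le C\Sigma^2$ always, and $\mathbb EU\ge c\Gamma^{-6}\Sigma^2$. Hence

$$
\mathbb E\sqrt U\ge\mathbb EU/(C\Sigma)\ge c\,\Gamma^{-6}\Sigma.
$$

Since $\Theta_\lambda|Y_\lambda|\le|\widehat T_\lambda-T_\lambda(u)|$, the proposition follows. ∎

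### A.6 Proof of Theorem 1

**Upper bound.** Fix a net point $M_0$ with $M\in\mathcal M_0$, and run steps 2–5 with it. The true manifold is compatible, so

$$
\|c(\widehat M)-c(M)\|_*\le2\|\widehat c-c(M)\|_*+h^2.
$$

Proposition 1 and (3.1) give $\mathbb E\mathcal N^2\le Ch^4$. Lemma 2 and Proposition 1 then bound the expected loss by $C\Psi_N(w)$.

Outside an event of probability $Ce^{-cN}$, the cloud is within Hausdorff distance $\delta_0/4$ of $M$. Step 1 then selects a net point with $M\in\mathcal M_0$. The loss is therefore at most the sum of the losses for the boundedly many such net points. On the exceptional event it is at most $2R_0$.

**Lower bound.** Consider any sampler $\widehat\pi$ and a compact family of admissible functions. Choose $\widehat u$ in the family minimizing $W_2(\widehat\pi,\bar\pi_{\widehat u})$. By the triangle inequality,

$$
W_2(\bar\pi_{\widehat u},\bar\pi_u)\le2W_2(\widehat\pi,\bar\pi_u).\tag{A.12}
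$$

We first show that $\mathcal R_N(w)\ge ch^2$, by the usual hypercube argument. Take

$$
u=\delta h^2\sum_p\xi_p\,\zeta((s-p)/h),\qquad p\in2h\mathbb Z^d,\quad|p|\le\bar r/2,
$$

with independent uniform signs $\xi_p$ and a small constant $\delta$. Changing one sign preserves the volume, and it alters the law of an observation only on a set of probability $O(1/N)$. So any estimate of that sign is wrong with probability at least $c$.

If $\widehat u$ has the wrong sign at $p$, the part of $M_u$ over $\{|s-p|_\infty\le h/4\}$ is at distance at least $ch^2$ from $M_{\widehat u}$. By (A.3), its $\bar\pi_u$-mass is at least $c\int_{|s-p|_\infty\le h/8}\gamma\,ds$. These lower bounds sum to at least $c$. Indeed, the grid contains $\sigma=0$, and $\gamma$ is nonincreasing in each $|\sigma_j|$ and concentrated near $0$. Hence $\mathbb EW_2(\bar\pi_{\widehat u},\bar\pi_u)\ge ch^2$, and (A.12) gives the claim.

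Now use the family of Proposition 2, with $\widehat T_\lambda=T_\lambda(\widehat u)$. That proposition, Lemma 3 and (A.12) give

$$
\Gamma^{-6}\Sigma\le C(\mathcal R_N(w)+h^2)\le C\,\mathcal R_N(w).
$$

Since $\Psi_N(w)\le C(\Sigma+h^2)$, the proof is complete. ∎

### A.7 Proof of Corollary 1

The function $\Psi_N$ is nonincreasing in $w$. For $w\le\ell_1=h^{(d+4)/(k+4)}$ we have $\alpha_L=\ell_L$ at every scale, so

$$
L\alpha_L=h^2(L/h)^{1-m/(k+4)}.
$$

If $m<k+4$, the scale $L=1$ dominates and $\Psi_N\asymp\ell_1$. If $m=k+4$, all $\asymp\log N$ scales contribute equally. If $m>k+4$, the smallest scale dominates and $\Psi_N\asymp h^2$. Substitute $m=d-k$ and apply Theorem 1. ∎

### A.8 Proof of Theorem 2

Put $h=\sqrt\Delta$ and $b=\max\{w,h\}$. Lemmas 2 and 3 are deterministic, so they apply with this $h$.

**Upper bound.** Given $A$, choose $M'\in\mathcal M$ with $d_H(A,M')\le\Delta$ and output $\bar\pi_{M'}$. Use the charts of $M_0=M'$. Since $d_H(M,M')\le2\Delta$, we have $|u_a-u_a'|\le Ch^2$ on $\{|s|\le2r\}$. Taylor's formula at distance $h$ then gives (4.1) with $\rho_a=h$. In particular, $\mathcal N\le Ch^2$.

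By (4.2), the function $y\mapsto\int(p_a-p_a')\gamma_w\,dz$ is $O(h)$. After integration by parts in $z$, it is also the $y$-divergence of an $O(h^2)$ field plus a term of size $O(h^2/w)$. Its $H^{-1}$ norm is therefore at most $Ch^2/b$. By duality, $\|c(M)-c(M')\|_*\le Ch^2/b$. Lemma 2 bounds the error by $C\Delta/b$.

**Lower bound.** Fix one $\lambda\in\mathcal I$, and put

$$
u=\delta\,\frac{h^2}b\,\psi_\lambda(y)\,\sigma_1\zeta(\sigma/b).
$$

For a small constant $\delta$, this function is admissible. So $A=M_\flat$ is within $\Delta$ of both $M_\flat$ and $M_u$. By (A.2), $T_\lambda(u)\ge ch^2/b$. Since $b\to0$ as $\Delta\to0$, Lemma 3 gives

$$
W_2(\bar\pi_{M_u},\bar\pi_{M_\flat})\ge ch^2/b-Ch^2\ge c\Delta/b.
$$

Any output on input $A$ is at least half this far from one of the two targets. Finally, $b\asymp w+\sqrt\Delta$. ∎
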